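# A Sharp $n^{-1/2}$ Threshold for the Safeguard on Large Inertia in an Extragradient Algorithm for Monotone Linear Problems on Affine Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial extragradient algorithm of Wairojjana, ur Rehman, De la Sen and Pakkaranang bounds its $n$-th inertial step by a safeguard $\rho_n$, which is assumed to be summable. We study how far this assumption can be weakened for continuous affine monotone operators on closed affine subspaces of a Hilbert space. If a solution exists and the relaxation parameters stay away from zero, then $\rho_n=O(n^{-1/2})$ gives strong convergence. This order is optimal for constant relaxation when the inertial bound exceeds an explicit critical value and the largest admissible inertia is used. In that case, one explicit compact operator has unbounded iterates, from a suitable starting point, for every nonincreasing safeguard that is not $O(n^{-1/2})$. Below the critical value, $\rho_n\to0$ suffices. We apply the results to affine strict pseudocontractions, and show that the order $n^{-1/2}$ can fail for a nonlinear variational inequality.

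**Keywords:** equilibrium problems; extragradient method; inertial safeguard; strong convergence; lower bound

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] is to

$$\text{find } p\in\mathcal K \text{ such that } f(p,y)\ge0\quad\forall y\in\mathcal K. \tag{1}$$

We denote its solution set by $\Omega$. Hieu, Quy and Vy [2] solved (1) by an extragradient method whose stepsize needs no Lipschitz constants. Vinh and Muu [3] applied the extragradient step at an extrapolated point

$$y_n=u_n+\theta_n(u_n-u_{n-1}),\qquad 0\le\theta_n\le\bar\theta_n:=\min\Big\{\theta,\frac{\rho_n}{\|u_n-u_{n-1}\|}\Big\}, \tag{2}$$

where $\theta\in[0,1)$. Throughout, a fraction with denominator zero means $+\infty$. We call $\{\rho_n\}$ the *safeguard*. Wairojjana et al. [4] combined the two devices with a relaxation step. Their weak convergence theorem, like that of [3], assumes $\sum\rho_n<\infty$.

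Other analyses of inertia use summability or restrict the parameters. Alvarez and Attouch [5] assume $\sum\theta_n\|u_n-u_{n-1}\|^2<\infty$. Attouch and Cabot [6] and Maulén et al. [7] balance inertia against a relaxation parameter $\beta$. For the proximal method with constant parameters, their condition is $\Gamma<1$, where

$$\Gamma:=\frac{\beta(1-\theta+2\theta^2)}{2(1-\theta)^2}. \tag{3}$$

Boţ et al. [8] require $\Gamma<1/(1+\mu)$ for Tseng's method with stepsize tolerance $\mu$. Cortild and Peypouquet [9] allow summable perturbations, and square-summable ones for quasi-contractions. Without inertia, linear averaged iterations converge strongly [10]. It is also known that inertia can be harmful on rotations and spirals [9,11].

This article determines the admissible safeguards when both the operator and the feasible set are affine. This class contains the infinite-dimensional test problem of [4]. For solvable monotone problems of this kind, with relaxation parameters in $[\beta_*,\beta]\subset(0,1]$, we prove the following.

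1. If $\rho_n=O(n^{-1/2})$, the iterates converge strongly, for every $\theta<1$ (Theorem 1).
2. If $\Gamma<1$, it is enough that $\rho_n\to0$ (Theorem 2).
3. If $\Gamma>1$, the relaxation is constantly $\beta$ and $\theta_n=\bar\theta_n$, then every nonincreasing safeguard that is not $O(n^{-1/2})$ admits unbounded iterates (Theorem 3).

The sequence $n^{-1/2}$ is not square summable, so the errors in the energy inequality behind Theorem 1 can have infinite sum. We overcome this by analytic continuation in the parameter of the Yosida approximation. In Theorem 3, the difficulty is that the safeguard couples all coordinates through $\theta_n$. We arrange that each slower rotation outgrows the faster ones, whatever values $\theta_n$ takes.

Section 2 collects tools. Section 3 proves the convergence theorems and Section 4 proves the lower bound. Sections 5 and 6 treat fixed point problems and variational inequalities.

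## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the run of the algorithm, but not on iteration indices. The first lemma is a case of Vitali's theorem, and the second is a case of Young's convolution inequality.

**Lemma 1** ([12])**.** *If a uniformly bounded sequence of holomorphic functions on $\{\operatorname{Re}a>0\}$ tends to zero at every sufficiently large real $a$, then it tends to zero everywhere.*

**Lemma 2.** *If $a_k,\varphi_k\ge0$, $\theta\in[0,1)$ and $a_{k+1}\le\theta a_k+\varphi_k$, then $\sum_{k<n}a_k^2\le(1-\theta)^{-2}\big(a_0^2+\sum_{k<n}\varphi_k^2\big)$.*

Let $B$ be a bounded linear operator with dense range on a real Hilbert space $\mathcal H$. Assume that it is monotone, that is, $\langle Bx,x\rangle\ge0$ for all $x$. On the complexification of $\mathcal H$, put

$$B_a=B(I+aB)^{-1}\quad(\operatorname{Re}a>0),\qquad S_t=e^{-tB_1}\quad(t\ge0).$$

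The inverse exists because $\operatorname{Re}a^{-1}>0$. These operators commute, and $B_a$ is holomorphic in $a$. The next estimates are standard in semigroup theory.

**Lemma 3.**

(i) *$\|e^{-tB_a}x\|^2+2t\operatorname{Re}a\,\|B_ae^{-tB_a}x\|^2\le\|x\|^2$.*

(ii) *$\|BS_t\|\le Ct^{-1/2}$, $\|B^2S_t\|\le Ct^{-1}$, and $S_tx\to0$ as $t\to\infty$ for every $x$.*

(iii) *$\|S_hx+Be\|^2\le\|x\|^2+C\|e\|^2$, uniformly for $h$ in a compact subset of $(0,\infty)$.*

**Proof.** Writing $x=(I+aB)y$ gives $\operatorname{Re}\langle B_ax,x\rangle\ge\operatorname{Re}a\,\|B_ax\|^2$. Hence $x(s)=e^{-sB_a}x$ satisfies $\frac{d}{ds}\|x(s)\|^2\le-2\operatorname{Re}a\,\|B_ax(s)\|^2$. The semigroup is therefore contractive, so $\|B_ax(s)\|$ is nonincreasing. Integration gives (i).

Part (ii) follows from (i), the identities $B=(I+B)B_1$ and $B^2S_t=(BS_{t/2})^2$, and the density of the range.

For (iii), apply (i) to $B^*$ with $a=1$. Since $B^*=(I+B^*)e^{hB_1^*}B_1^*S_h^*$, we get $\|S_h^*y\|^2+c\|B^*y\|^2\le\|y\|^2$. By the Cauchy–Schwarz inequality, $|\langle S_hx+Be,y\rangle|\le(\|x\|^2+\|e\|^2/c)^{1/2}\|y\|$ for all $y$. $\square$

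Given $\theta_n\in[0,\theta]$, we use the weights of Attouch and Cabot [6]:

$$t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots,\qquad 1\le t_n=1+\theta_nt_{n+1}\le\frac1{1-\theta}.$$

**Lemma 4.** *For any sequence $\{u_n\}$, set $\Delta_n=u_n-u_{n-1}$, $y_n=u_n+\theta_n\Delta_n$, $g_n=u_{n+1}-y_n$ and $w_n=u_{n-1}+t_n\Delta_n$. Then*

$$w_{n+1}-w_n=t_{n+1}g_n,\qquad w_n-y_n=(t_{n+1}-1)\theta_n\Delta_n, \tag{4}$$

$$\|w_{n+1}\|^2-\|w_n\|^2=t_{n+1}\big(\|u_{n+1}\|^2-\|y_n\|^2\big)+t_{n+1}(t_{n+1}-1)\big(\|\Delta_{n+1}\|^2-\theta_n^2\|\Delta_n\|^2\big). \tag{5}$$

**Proof.** The relations $\Delta_{n+1}=\theta_n\Delta_n+g_n$ and $t_n-1=\theta_nt_{n+1}$ give (4). With $t=t_{n+1}$, both sides of (5) equal $2t\langle y_n,g_n\rangle+2t(t-1)\theta_n\langle\Delta_n,g_n\rangle+t^2\|g_n\|^2$. $\square$

We work under the following conditions.

**(A1)** $\mathcal K$ is a closed affine subspace, $f(x,y)=\langle Ax+b,y-x\rangle$ with $A$ bounded and linear, $\langle Ax,x\rangle\ge0$ on $\mathcal K-\mathcal K$, and $\Omega\ne\emptyset$.

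**(A2)** $0<\beta_*\le\beta_n\le\beta\le1$ for all $n$.

## 3. The Inertial Extragradient Algorithm and Its Convergence Analysis

We study the method of [4] without its summability requirement.

---

**Algorithm 1** ([4])

**Initialization:** Take $u_{-1},u_0\in\mathcal K$, $\xi_0>0$, $\mu\in(0,1)$, $\theta\in[0,1)$ and $\rho_n\ge0$.

**Step 1:** Form $y_n$ by (2), and let $v_n=\arg\min_{y\in\mathcal K}\{\xi_nf(y_n,y)+\frac12\|y-y_n\|^2\}$.

**Step 2:** Let $z_n=\arg\min_{y\in\mathcal K}\{\xi_nf(v_n,y)+\frac12\|y-y_n\|^2\}$ and $u_{n+1}=(1-\beta_n)y_n+\beta_nz_n$.

**Step 3:** With $[t]_+=\max\{t,0\}$, set

$$\xi_{n+1}=\min\Big\{\xi_n,\frac{\mu\|y_n-v_n\|^2+\mu\|z_n-v_n\|^2}{2[f(y_n,z_n)-f(y_n,v_n)-f(v_n,z_n)]_+}\Big\}.$$

---

In [4], the method stops if $v_n=y_n$, since $y_n$ is then a solution. We let it run on. This test is never met in our divergent examples. From the analysis in [4] we need only the next lemma, whose proof does not involve $\rho_n$.

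**Lemma 5** ([4], Lemmas 6 and 7)**.** *Under (A1), $\{\xi_n\}$ is nonincreasing with a positive limit, and every $p\in\Omega$ satisfies*

$$\|z_n-p\|^2\le\|y_n-p\|^2-\Big(1-\frac{\mu\xi_n}{\xi_{n+1}}\Big)\big(\|y_n-v_n\|^2+\|z_n-v_n\|^2\big).$$

Assume (A1) and (A2), and move the origin to a solution. Then $\mathcal K$ is a linear subspace, $B=P_{\mathcal K}A|_{\mathcal K}$ is monotone, and $\Omega=\ker B$. Moreover, $v_n=y_n-\xi_nBy_n$ and $z_n=y_n-\xi_nBv_n$. Thus

$$u_{n+1}=y_n-\beta_n\xi_nB(I-\xi_nB)y_n,\qquad\theta_n\|\Delta_n\|\le\rho_n. \tag{6}$$

Lemma 5 and convexity give

$$\|u_{n+1}\|^2\le\|y_n\|^2-c\|By_n\|^2\quad\text{for all large }n. \tag{7}$$

Since $B+B^*$ is positive semidefinite, $\ker B=\ker B^*$. Hence $P_\Omega B=BP_\Omega=0$ and $P_\Omega\Delta_{n+1}=\theta_nP_\Omega\Delta_n$. So $P_\Omega u_n$ converges, and it is constant if $u_{-1}=u_0$. The components of $u_n$ in $\mathcal H=\mathcal K\cap\Omega^\perp$ still satisfy (6) and (7), and $B$ has dense range in $\mathcal H$.

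In the proofs of this section, $u_n$ denotes these components, and we use the notation of Lemma 4. By (4) and (6), $\|w_n-y_n\|+\|w_n-u_n\|\le C\rho_n$. When $\rho_n\to0$, it therefore suffices to prove $w_n\to0$.

**Lemma 6.** *Put $r_n=\|By_n\|+\rho_n$. There are $\eta_n\ge0$, with $\eta_n\le C(\rho_n^2+\rho_{n+1}^2)$ for large $n$, such that*

$$c\sum_{j=k}^{N-1}r_j^2\le\|w_k\|^2-\|w_N\|^2+\sum_{j=k}^{N-1}\eta_j\qquad(0\le k\le N). \tag{8}$$

**Proof.** We have $(t_{n+1}-1)\|\Delta_{n+1}\|\le C\rho_{n+1}$ and $\|\Delta_{n+1}\|\le Cr_n$. For large $n$, (5) and (7) give

$$\|w_{n+1}\|^2-\|w_n\|^2\le-c\|By_n\|^2+C\rho_{n+1}r_n\le-cr_n^2+C(\rho_n^2+\rho_{n+1}^2).$$

Choose the finitely many remaining $\eta_n$ large enough, and sum. $\square$

Call $N$ a *record* if $\|w_N\|\ge\|w_k\|$ for all $k\le N$. To bound $\{w_n\}$, it is enough to bound it at records. At a record, the term $\|w_k\|^2-\|w_N\|^2$ in (8) may be dropped.

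**Theorem 1.** *Assume (A1), (A2) and $\rho_n=O(n^{-1/2})$. Then the sequences $\{u_n\},\{y_n\},\{v_n\},\{z_n\}$ of Algorithm 1 converge strongly to the same solution. If $u_{-1}=u_0$, this solution is $P_\Omega u_0$.*

**Proof.** The numbers $h_n=t_{n+1}\beta_n\xi_n$ lie in a compact subset of $(0,\infty)$. Since $B_1-B=-B^2(I+B)^{-1}$, the exponential series gives $I-h_nB-S_{h_n}=B^2R_n$, where the $R_n$ are uniformly bounded functions of $B$. By (4) and (6),

$$w_{n+1}=S_{h_n}w_n+Be_n,\qquad e_n=h_n(w_n-y_n)+h_n\xi_nBy_n+R_nBw_n. \tag{9}$$

In particular, $\|e_n\|\le Cr_n$. Put $\sigma(k,N)=\sum_{j=k}^{N-1}h_j\ge c(N-k)$. Repeated use of Lemma 3(iii) yields

$$\|w_N-S_{\sigma(k,N)}w_k\|^2\le C\sum_{j=k}^{N-1}r_j^2. \tag{10}$$

*Step 1: $\{w_n\}$ is bounded.* Let $N\ge2$ be a record. As $\eta_j\le C/(j+1)$, (8) gives

$$\sum_{j=k}^{N-1}r_j^2\le C\sum_{j=k}^{N-1}\frac1{j+1}\qquad(0\le k<N). \tag{11}$$

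Multiplying by $\sqrt{k+1}-\sqrt k$ and summing over $k$ gives $\sum_{j<N}\sqrt{j+1}\,r_j^2\le C\sqrt N$. By the Cauchy–Schwarz inequality, $\sum_{j<N}r_j\le C\sqrt N$.

Take $m=\lfloor N/2\rfloor$. Iterating (9) and using Lemma 3(ii), we find

$$\|S_{\sigma(m,N)}w_m\|\le\|w_0\|+\|BS_{\sigma(m,N)}\|\sum_{j<m}\|e_j\|\le C.$$

Now (10) and (11), with $k=m$, give $\|w_N\|\le C$. Hence $\{w_n\}$ and $\{y_n\}$ are bounded.

*Step 2: $S_{2\varepsilon n}w_n\to0$ for every $\varepsilon>0$.* Fix $\varepsilon$ and a real $a>0$. For $0\le k\le n$, put

$$V=e^{-\varepsilon B_a},\qquad X_k=V^kS_{\varepsilon n},\qquad x_k=X_kw_k,\qquad D=\sum_{k<n}\|Bx_k\|^2.$$

In this step, $C$ is independent of $a$ and $\varepsilon$. The symbols $O$ and $o$ refer to $n\to\infty$ and may depend on both. By Lemma 3, $\|B^2X_k\|=O(1/n)$ uniformly in $k$, and $X_0x\to0$ for each fixed $x$.

The operator $B_aV-B$ is $B^2$ times a bounded function of $B$. Hence $\|Bx_k\|^2\le2\|B_aVx_k\|^2+O(n^{-2})$, and Lemma 3(i) gives

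$$\|Vx_k\|^2\le\|x_k\|^2-\varepsilon a\|Bx_k\|^2+O(n^{-2}).$$

By (9), $x_{k+1}=S_{h_k}Vx_k+BX_{k+1}e_k$. Applying Lemma 3(iii), summing, and using $x_0\to0$, we obtain

$$\|x_n\|^2\le-\varepsilon aD+C\sum_{k<n}\|X_ke_k\|^2+o(1). \tag{12}$$

To estimate the last sum, note that (6) and $\|V\|\le1$ imply

$$\|X_{k+1}B\Delta_{k+1}\|\le\theta\|X_kB\Delta_k\|+O(1/n),$$

$$\|X_{k+1}\Delta_{k+1}\|\le\theta\|X_k\Delta_k\|+C\|X_kBy_k\|.$$

The first inequality and Lemma 2 give $\sum_{k<n}\|X_kB\Delta_k\|^2=o(1)$. By (4), $\sum_{k<n}\|X_kBy_k\|^2\le2D+o(1)$. The second inequality and Lemma 2 then give $\sum_{k<n}\|X_k\Delta_k\|^2\le CD+o(1)$. The formula for $e_k$ now shows that $\sum_{k<n}\|X_ke_k\|^2\le CD+o(1)$. Thus (12) becomes

$$\|x_n\|^2\le(C-\varepsilon a)D+o(1).$$

Consequently, $\Phi_n(a):=e^{-\varepsilon nB_a}S_{\varepsilon n}w_n\to0$ for every real $a>C/\varepsilon$.

By Step 1 and Lemma 3(i), the functions $a\mapsto\langle\Phi_n(a),\Phi_n(1)\rangle$ are holomorphic and uniformly bounded on $\{\operatorname{Re}a>0\}$. Lemma 1 shows that they tend to zero at $a=1$. Since $\Phi_n(1)=S_{2\varepsilon n}w_n$, the claim follows.

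*Step 3: $w_n\to0$.* Let $N\to\infty$ along a subsequence with $\|w_N\|\to\ell:=\limsup\|w_n\|$. Fix $\delta\in(0,\frac12)$ and put $k=\lceil(1-\delta)N\rceil$. By (8), $\sum_{j=k}^{N-1}r_j^2\le C\delta+o(1)$, with $C$ independent of $\delta$. For large $N$ we have $\sigma(k,N)\ge c\delta k$, so Step 2 gives $S_{\sigma(k,N)}w_k\to0$. Then (10) yields $\ell^2\le C\delta$. Letting $\delta\to0$ gives $\ell=0$. $\square$

**Theorem 2.** *Assume (A1), (A2) and $\Gamma<1$, with $\Gamma$ as in (3). Then the conclusion of Theorem 1 holds whenever $\rho_n\to0$.*

**Proof.** Put $Z_n=\xi_nB$ and $G_n=Z_n(I+Z_n+Z_n^2)^{-1}$. The inverses exist because the roots of $1+z+z^2$ have negative real part. They are uniformly bounded because $\xi_n$ stays in a compact subset of $(0,\infty)$. Writing $x=(I+Z_n+Z_n^2)y$ gives $\langle G_nx,x\rangle\ge\|G_nx\|^2$. Also $\|Bx\|\le C\|G_nx\|$.

Since $Z_n(I-Z_n)=G_n(I-Z_n^3)$, (6) takes the form

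$$u_{n+1}=(I-\beta_nG_n)y_n+B^3e_n',\qquad\|e_n'\|\le Cr_n. \tag{13}$$

Freeze the sequences $\theta_n,\beta_n,\xi_n$. Let $U_{n,k}$ be the linear map that sends $(u_k,u_{k-1})$ to $(u_n,u_{n-1})$ under (13) with the last term omitted. It commutes with $B$, acting on each component. We claim that

$$\|U_{n,k}\|\le C,\qquad\|BU_{n,k}\|\le C(n-k+1)^{-1/2}. \tag{14}$$

To prove this, we use a Lyapunov function of the type in [6]. Apply the notation of Lemma 4 to a solution of the homogeneous recursion. Since $\Gamma<1$, we can write

$$\frac2\beta-1=\frac\nu{1-\theta}+\delta\quad\text{with}\quad\nu>\frac{\theta(1+\theta)}{1-\theta},\quad\delta>0.$$

The quantity $\Psi_n=\|w_n\|^2+t_n(\nu+1-t_n)\|\Delta_n\|^2$ is uniformly equivalent to $\|u_n\|^2+\|u_{n-1}\|^2$. We have

$$\|u_{n+1}\|^2\le\|y_n\|^2-\Big(\frac2\beta-1\Big)\|g_n\|^2,\qquad\|\Delta_{n+1}\|^2\le\theta_n\|\Delta_n\|^2+\frac{\|g_n\|^2}{1-\theta},$$

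and $t_n(t_n-1)-t_{n+1}(t_{n+1}-1)\theta_n^2=(t_n-1)(1+\theta_n)$. Substituting in (5) gives

$$\Psi_{n+1}-\Psi_n\le-\delta\|g_n\|^2-\big(\nu-(t_n-1)(1+\theta_n)\big)\|\Delta_n\|^2\le-c\big(\|Bu_n\|^2+\|Bu_{n-1}\|^2\big).$$

Thus $\|U_{n,k}\|\le C$ and $\sum_{j\ge k}\|BU_{j,k}\mathbf x\|^2\le C\|\mathbf x\|^2$ for every pair $\mathbf x$. For $k\le j\le n$, commutation gives $\|BU_{n,k}\mathbf x\|\le C\|BU_{j,k}\mathbf x\|$. Squaring and summing over $j$ proves (14).

By (14) and the density of the range, $U_{N,0}\mathbf x\to0$ for every $\mathbf x$. Splitting the time interval into three nearly equal parts gives $\|B^3U_{n,k}\|\le C(n-k+1)^{-3/2}$. For the actual iterates, variation of constants in (13) therefore gives

$$\|w_N\|\le o(1)+C\sum_{m=1}^Nm^{-3/2}r_{N-m}. \tag{15}$$

At a record $N$, (8) and the boundedness of $\{\eta_n\}$ imply $\sum_{m=1}^Jr_{N-m}\le CJ$ for all $J\le N$. Summation over dyadic blocks bounds the right side of (15). So $\{w_n\}$ and $\{r_n\}$ are bounded.

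Finally, let $\|w_N\|\to\limsup\|w_n\|$ along a subsequence. Since $\eta_n\to0$, (8) gives $r_{N-m}\to0$ for each fixed $m$. Dominated convergence in (15) shows that $w_N\to0$. $\square$

## 4. Optimality of the Order $n^{-1/2}$

In this section, $\beta_n\equiv\beta$ and $\Gamma>1$. Regard the complex space $\ell^2$ as a real Hilbert space. For $\gamma\ge0$, define

$$(A_\gamma x)_j=\Big(\frac{\mathrm i}{j}+\frac\gamma{j^2}+\frac1{j^{5/2}}\Big)x_j\qquad(j\ge1).$$

This operator is compact, normal and strictly monotone. The choice $\gamma=0$ works for all parameters of the algorithm with $\Gamma>1$. Positive values are used in Section 5.

**Remark 1.** Suppose that $f(x,y)=\langle Lx,y-x\rangle$ and that the constraint is inactive in Steps 1 and 2. Then $z_n-v_n=\xi_n(Ly_n-Lv_n)$, and the bracket in Step 3 equals $\|z_n-v_n\|^2/\xi_n$. Hence $\xi_{n+1}=\xi_n$ whenever $\xi_n\|Ly_n-Lv_n\|\le\sqrt{\mu/2}\,\|y_n-v_n\|$.

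While the stepsize is $\xi_0$, a coordinate on which $\xi_0L$ acts as multiplication by $\zeta\in\mathbb C$ satisfies

$$\chi_{n+1}=\lambda(\zeta)\big(\chi_n+\theta_n(\chi_n-\chi_{n-1})\big),\qquad\lambda(\zeta)=1-\beta\zeta+\beta\zeta^2. \tag{16}$$

**Lemma 7.** *There are $\omega_0,M>0$, depending only on $\beta$ and $\theta$, with the following property. Every sequence $\{\theta_n\}\subset[0,\theta]$ determines real numbers $p_n\ge\beta$ and $q_n$ such that, for all $\alpha\in[0,\Gamma]$:*

(i) *If $0<\omega\le\omega_0$, $\zeta=\alpha\omega^2+\mathrm i\omega$ and $\chi_{-1}=\chi_0\ne0$, then the solution of (16) never vanishes, and*

$$|\chi_n-\chi_{n-1}|\le M\omega|\chi_n|,\qquad\Big|\omega^{-2}\log\frac{|\chi_{n+1}|}{|\chi_n|}-(q_n-\alpha p_n)\Big|\le M\omega.$$

(ii) *If $m\le n$ and $\theta_k=\theta$ for $m<k<n$, then*

$$\sum_{k=m}^{n-1}(q_k-\alpha p_k)\ge(n-m)\frac{\beta(\Gamma-1-\alpha)}{1-\theta}-M.$$

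**Proof.** Uniformly for $t\in[0,\theta]$,

$$\psi_t(z):=\log\big(1+t(1-e^{-z})\big)=tz-\tfrac12t(1+t)z^2+O(z^3).$$

Choose $R>0$ so that each $\psi_t$ is holomorphic and $|\psi_t(z)|\le\frac{1+\theta}2|z|$ for $|z|\le R$. Then choose a disc about $0$ on which $|\log\lambda(\zeta)|\le\frac{1-\theta}2R$. Define

$$\phi_{-1}=0,\qquad\phi_n(\zeta)=\log\lambda(\zeta)+\psi_{\theta_n}(\phi_{n-1}(\zeta)).$$

By induction, $\phi_n$ is holomorphic on this disc, is bounded by $R$, vanishes at $0$, and satisfies $\chi_{n+1}=e^{\phi_n(\zeta)}\chi_n$. Cauchy's estimates give $\phi_n(\zeta)=-p_n\zeta-q_n\zeta^2+O(|\zeta|^3)$. The bounds on the coefficients and the remainder depend only on $\beta$ and $\theta$. Comparing coefficients, with $p_{-1}=q_{-1}=0$, we find

$$p_n=\beta+\theta_np_{n-1},\qquad q_n=\theta_nq_{n-1}+\tfrac12\theta_n(1+\theta_n)p_{n-1}^2-\beta+\tfrac12\beta^2.$$

So the coefficients are real and $p_n\ge\beta$. For $\zeta=\alpha\omega^2+\mathrm i\omega$ we get $\phi_n=O(\omega)$ and $\operatorname{Re}\phi_n=\omega^2(q_n-\alpha p_n)+O(\omega^3)$. This proves (i).

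For $\theta_n=\theta$, the two recursions have the fixed point $p_*=\beta/(1-\theta)$, $q_*=p_*(\Gamma-1)$. In the situation of (ii), they give $|p_k-p_*|+|q_k-q_*|\le C(k-m+1)\theta^{k-m}$ for $m\le k<n$, where $C$ depends only on $\beta$ and $\theta$. Summation proves (ii). $\square$

**Theorem 3.** *Let $\beta_n\equiv\beta$, $\Gamma>1$, $\theta_n=\bar\theta_n$ and $0\le\gamma<\xi_0(\Gamma-1)$. Take $\mathcal K=\ell^2$ and $f(x,y)=\langle A_\gamma x,y-x\rangle$. If $\{\rho_n\}$ is nonincreasing and $\sup_n\sqrt n\,\rho_n=\infty$, then there is a starting point $u_{-1}=u_0$ for which Algorithm 1 generates an unbounded sequence $\{u_n\}$.*

**Proof.** *Step 1: the starting point.* We select coordinates $j_1<j_2<\cdots$. On coordinate $j_k$, the operator $\xi_0A_\gamma$ is multiplication by

$$\zeta_k=(\alpha_0+\varepsilon_k)\omega_k^2+\mathrm i\omega_k,\qquad\alpha_0=\frac\gamma{\xi_0},\quad\omega_k=\frac{\xi_0}{j_k},\quad\varepsilon_k=\frac1{\xi_0\sqrt{j_k}}.$$

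Take $j_1$ so large that every choice $j_k\ge j_1$ satisfies

$$\omega_k\le\omega_0,\qquad|\zeta_k|^2\le\frac\mu2,\qquad\varepsilon_k\le\min\Big\{1,\frac{\Gamma-1-\alpha_0}2\Big\},\qquad M\omega_k\le\frac{\beta\varepsilon_k}8. \tag{17}$$

Suppose that $j_{k-1}$ has been chosen, and put $\delta_k=\beta\varepsilon_{k-1}/4$. All $\rho_N$ are positive. For an integer $N$ to be fixed, let $j_k=\max\{4j_{k-1},\lceil k\xi_0/\rho_N\rceil\}$. Then

$$\varepsilon_k\le\frac{\varepsilon_{k-1}}2,\qquad\min\Big\{\frac{\omega_{k-1}}4,\frac{\rho_N}{2k}\Big\}\le\omega_k\le\frac{\rho_N}k. \tag{18}$$

Since $N\rho_N^2$ is unbounded, we can fix $N=N_k$ such that

$$N\rho_N^2\ge1,\qquad\tfrac12\delta_kN\ge\omega_{k-1}^{-2}\log N+M,\qquad\delta_k\omega_k^2N\ge2k. \tag{19}$$

Let $u_{-1}=u_0$ have the entry $2^{-k}$ at coordinate $j_k$, for each $k\geq 1$, and zeros elsewhere.

*Step 2: comparison of coordinates.* The iterates are supported on $\{j_k\}$. By (17) and Remark 1, $\xi_n=\xi_0$ for all $n$. Thus the $j_k$-th coordinate $\chi_{k,n}$ of $u_n$ satisfies (16) with $\zeta=\zeta_k$. All coordinates share the sequence $\{\theta_n\}$ produced by the run, and hence share the numbers $p_n,q_n$ of Lemma 7. Put

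$$\Lambda_k(n)=\omega_k^{-2}\log\big(2^k|\chi_{k,n}|\big),\qquad\text{so that }\Lambda_k(0)=0.$$

For $l<k$, Lemma 7(i) shows that each increment of $\Lambda_k-\Lambda_l$ is at least $\beta(\varepsilon_l-\varepsilon_k)-2M\omega_l\ge\beta\varepsilon_l/4\ge\delta_k$. Therefore

$$\Lambda_k(n)\ge\Lambda_l(n)+\delta_kn\qquad(l<k). \tag{20}$$

By (17), we also have $\beta(\Gamma-1-\alpha_0-\varepsilon_k)-M\omega_k\ge\delta_k$. The two parts of Lemma 7 then give

$$\Lambda_k(n)\ge\Lambda_k(m)+\delta_k(n-m)-M\quad\text{if }m\le n\text{ and }\theta_j=\theta\text{ for }m<j<n. \tag{21}$$

*Step 3: unboundedness.* Suppose that $\|u_n\|\le R$ for all $n$. Take $k\ge\max\{2,2MR\}$ and $N=N_k$. Let $m$ be the last index in $[1,N]$ with $\theta_m<\theta$, and let $m=0$ if there is none. We claim that

$$\Lambda_k(m)\ge\delta_km-\omega_{k-1}^{-2}\log N. \tag{22}$$

This is clear if $m=0$. Otherwise, $\rho_m/\|\Delta_m\|=\theta_m<1$. By Lemma 7(i),

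$$\rho_N\le\rho_m\le\|\Delta_m\|\le\sum_{l<k}M\omega_l|\chi_{l,m}|+M\omega_kR.$$

By (17) and (18), $\sum_lM\omega_l\le\frac14$ and $M\omega_kR\le\rho_N/2$. So some $l<k$ has $|\chi_{l,m}|\ge\rho_N\ge N^{-1/2}$. Then $\Lambda_l(m)\ge-\omega_{k-1}^{-2}\log N$, and (20) gives (22).

Combining (19), (21) and (22) yields $\Lambda_k(N)\ge\delta_kN/2$. Hence

$$R\ge|\chi_{k,N}|\ge2^{-k}\exp\big(\delta_k\omega_k^2N/2\big)\ge(e/2)^k.$$

This is false for large $k$. $\square$

Weakly convergent sequences are bounded, so Theorems 1 and 3 give an exact criterion.

**Corollary 1.** *Fix $\xi_0$, $\mu$, $\theta$ and $\beta_n\equiv\beta$ with $\Gamma>1$. Let $\theta_n=\bar\theta_n$, and let $\{\rho_n\}$ be nonincreasing. The following are equivalent:*

(i) *$\rho_n=O(n^{-1/2})$;*

(ii) *Algorithm 1 converges strongly to a solution for all problems satisfying (A1) and all starting points;*

(iii) *the same holds with weak convergence;*

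(iv) *the iterates for $A_0$ on $\ell^2$ are bounded for every starting point $u_{-1}=u_0$.*

## 5. Applications to Fixed Point Problems

For $\kappa\in[0,1)$, a mapping $T:\mathcal K\to\mathcal K$ is a $\kappa$-strict pseudocontraction [13] if $L=I-T$ satisfies

$$\langle Lx-Ly,x-y\rangle\ge\tfrac{1-\kappa}2\|Lx-Ly\|^2\qquad(x,y\in\mathcal K).$$

As in [4], we apply Algorithm 1 to $f(x,y)=\langle x-Tx,y-x\rangle$, for which $\Omega=\operatorname{Fix}T$.

**Corollary 2.** *Let $T$ be an affine strict pseudocontraction of a closed affine subspace, with $\operatorname{Fix}T\ne\emptyset$, and assume (A2). The iterates converge strongly to a fixed point if $\rho_n=O(n^{-1/2})$, or if $\Gamma<1$ and $\rho_n\to0$. Conversely, in the setting of Corollary 1, if $\rho_n\ne O(n^{-1/2})$, then the iterates are unbounded for some linear strict pseudocontraction of $\ell^2$ and some starting point.*

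**Proof.** The operator $I-T$ is affine, Lipschitz and monotone on $\mathcal K$. Its extension $(I-T)P_{\mathcal K}$ satisfies (A1), so Theorems 1 and 2 apply. For the converse, take $0<\gamma<\xi_0(\Gamma-1)$. Coordinatewise comparison gives $\langle A_\gamma x,x\rangle\ge\gamma(\gamma+2)^{-2}\|A_\gamma x\|^2$. Thus $T=I-A_\gamma$ is a strict pseudocontraction, and Theorem 3 applies. $\square$

## 6. Applications to Variational Inequality Problems

The comparisons in [4] use $\theta=\frac12$, $\beta=\frac45$ and $\rho_n=n^{-2}$. These values give $\Gamma=\frac85$. With this $\theta$ and $\beta$, and with $\theta_n=\bar\theta_n$, Corollary 1 shows that $\rho_n=(n+1)^{-s}$, $s\ge0$, guarantees convergence on the class (A1) exactly when $s\ge\frac12$. Summability requires $s>1$.

**Example 1.** Example 3 of [4] is the variational inequality for $(Ax)(t)=\int_0^tx(s)\,ds$ on the hyperplane $\mathcal K=\{x\in L^2[0,1]:\int_0^1tx(t)\,dt=2\}$. Here $\langle Ax,x\rangle=\frac12(\int_0^1x)^2\ge0$. A point $x\in\mathcal K$ is a solution exactly when $Ax$ is a multiple of $t$, so the unique solution is $x\equiv4$. Under (A2), Theorem 1 gives norm convergence to it from all starting points in $\mathcal K$, for all $\xi_0>0$, $\theta<1$ and $\rho_n=O(n^{-1/2})$.

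**Example 2.** Theorem 1 does not extend to general monotone Lipschitz variational inequalities. Let $\beta_n\equiv\beta$, $\Gamma>1$, $\theta_n=\bar\theta_n$ and $\rho_n=(n+1)^{-1/2}$. For a small $\omega>0$, put $a=\frac12(\Gamma-1)\omega^2$ and $\zeta=a+\mathrm i\omega$. In $\mathbb R\times\mathbb C$, take $\mathcal K=\{(s,\chi):s\ge1\}$ and define $L$ by

$$\xi_0L(s,\chi)=\Big(-\frac{a\,\tau(\chi)^2}{\max\{s,1\}},\ \zeta\chi\Big),\qquad\tau(\chi)=\min\{|\chi|,1\}.$$

Every point $(s,0)\in\mathcal K$ is a solution. The operator is monotone on $\mathcal K$, because for $x=(s,\chi)$ and $x'=(s',\chi')$, with $\tau=\tau(\chi)$ and $\tau'=\tau(\chi')$,

$$\xi_0\langle Lx-Lx',x-x'\rangle=a|\chi-\chi'|^2-a(\tau-\tau')^2+a\,s\,s'\Big(\frac\tau s-\frac{\tau'}{s'}\Big)^2\ge0.$$

Start at $u_{-1}=u_0=(1,1)$, and write $u_n=(s_n,\chi_n)$ and $v_n=(\hat s_n,\hat\chi_n)$. The first component of $L$ is nonpositive, so the constraint is never active. The Lipschitz constant of $\xi_0L$ is $O(\omega)$, so Remark 1 gives $\xi_n\equiv\xi_0$. Thus $\chi_n$ satisfies (16), and $d_n=s_n-s_{n-1}\ge0$ satisfies

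$$d_{n+1}=\theta_nd_n+\beta a\,\tau(\hat\chi_n)^2/\hat s_n,\qquad\hat\chi_n=(1-\zeta)\chi_{n+1}/\lambda(\zeta).$$

For small $\omega$, we have $d_{n+1}\le\theta d_n+|\chi_{n+1}|$ and, by Lemma 7(i), $\theta|\chi_n|\le\frac{1+\theta}2|\chi_{n+1}|$. Induction gives $d_n\le2|\chi_n|/(1-\theta)$, and hence $\|\Delta_n\|\le C|\chi_n|$. Therefore $|\chi_m|\ge c\rho_m$ whenever $\theta_m<\theta$ or $m=0$.

Given $n$, let $m\le n$ be the last such index. If $M\omega\le\beta(\Gamma-1)/2$, Lemma 7 gives $|\chi_n|\ge e^{-M\omega^2}|\chi_m|\ge c\rho_n$. Since $\hat s_n\le s_{n+1}+a\le2s_{n+1}$,

$$s_{n+1}^2-s_n^2\ge s_{n+1}d_{n+1}\ge\tfrac12\beta a\,\tau(\hat\chi_n)^2\ge\frac c{n+2}.$$

Hence $\|u_n\|\ge c\sqrt{\log n}$.

## 7. Conclusions

For solvable monotone affine problems on affine subspaces, with relaxation bounded away from zero, the summable safeguard of [4] can be replaced by one of order $n^{-1/2}$, and the convergence is strong. When $\Gamma>1$, with constant relaxation and the largest admissible inertia, no other nonincreasing safeguard guarantees even boundedness. When $\Gamma<1$, every vanishing safeguard suffices. On the boundary $\Gamma=1$, Theorem 1 still applies, but we have not determined whether its order is optimal there.
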